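# Minimal Width and Depth of Zero Loss ReLU Networks on Pairwise Separable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct zero loss ReLU classifiers for $Q$ classes in $\mathbb R^M$, assuming only that any two classes can be separated by a hyperplane. For every $M$ and $Q$, we determine the exact width needed for the depth to be independent of the number of samples. For $Q\le M$, we also determine the optimal depth at that width, up to an absolute constant factor. In particular, $8Q+10$ hidden layers of width $M+1$ then suffice, while no fixed number of layers of width $M$ suffices once $\binom{Q-1}{2}\ge M$.

## 1. Introduction

A ReLU network can interpolate any finite data set if its size may grow with the number of samples $N$. For well arranged classes one can ask for more: a single architecture which reaches zero loss for every $N$, with weights that can be read off from the geometry. Chen and Ewald (2025) obtained such a result for $Q\le M$ classes in $\mathbb R^M$ which are *sequentially linearly separable*. This requires an ordering in which each class is cut off from all later ones by a hyperplane. Their network has $Q$ hidden layers of width $M$, and each layer collapses one class to a point.

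This hypothesis excludes very simple data. If three $120^\circ$ sectors of a disc are densely sampled, no class can be cut off first. Here we assume only *pairwise* linear separability, that is, that the classes have disjoint convex hulls. We also drop the condition $Q\le M$. Let $q_M\approx\sqrt{2M}$ be the least integer $q\ge2$ with $\binom q2\ge M$. Our main result is the following.

**Theorem (Theorem 16).** *The least width at which some fixed depth attains zero loss on all finite, pairwise linearly separable data sets with $Q$ classes in $\mathbb R^M$ is*

$$
w_*=\begin{cases}\binom Q2,& M\ge\binom Q2,\\[2pt] M,&\binom{Q-1}2<M<\binom Q2,\\[2pt] \max\{M+1,\,Q-1\},& M\le\binom{Q-1}2.\end{cases}
$$

*For $Q\le M$, the least depth at this width lies within absolute constant factors of $1+(Q-q_M)_+$.*

So one more neuron per layer and a constant factor in depth extend the theorem of Chen and Ewald to all pairwise separable data. For $Q\ge2q_M$, both the extra neuron and depth of order $Q$ at that width are necessary.

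The construction has to accommodate $\binom Q2$ hyperplanes in $O(Q)$ layers, although $M$ of the $M+1$ neurons seem to be needed just to remember the input. We shrink the data and use its position in space to record which classes are still candidates. A layer of width $M+1$ can perform almost $M$ different reflections at once, each on its own part of the data (Lemma 6). This lets every part be tested against its own hyperplane in a constant number of layers.

For the lower bound, we look near a point where all classes almost meet. If a layer of width $M+k$ switches off $k+1$ neurons there, it forgets a direction. This is fatal as long as $q_M$ classes are present. We deduce that each layer can dispose of at most $k$ classes. The same argument gives the price of each additional neuron.

**Theorem (Proposition 18).** *For $\sqrt{M\log M}\le Q\le M$ and $1\le k\le M$, the least depth at width $M+k$ lies within absolute constant factors of $Q/k+Q^2/M$.*

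### 1.1 Related Work

The closest **explicit zero loss constructions** are those of Chen and Ewald (2025) and Ewald (2025). The latter uses width $M+1$ for two classes separated by the boundary of a simplex. Pairwise linear separability appears in the study of rectifier networks by An et al. (2018). Lee et al. (2024) classify sets covered by polytopes with one first-layer neuron per face, which in our setting means width of order $Q^2$. Lemma 3 and the first case of Proposition 11 are instances of this familiar indicator construction.

Much is known about **narrow networks of unrestricted depth**. Width $M+1$ suffices for uniform approximation of scalar functions, and width $M$ does not (Hanin and Sellke, 2017; Johnson, 2019). Width $\max\{M,Q,2\}$ suffices for $L^p$ approximation on a cube (Kim et al., 2024). Ren and Lim (2026) show that linked classes obstruct width $M$. Our classes are convex, so they are neither nested nor linked. We do use the observation of Hanin and Sellke that an inactive neuron in a narrow layer creates a direction of invariance. Hernández and Zuazua (2024) interpolate scalar labels at width $2$, with depth growing linearly in $N$. Wide networks can also be simulated by narrow ones (Vardi et al., 2022; Stier, 2026), but evaluating our hyperplanes one at a time takes order $Q^2$ layers.

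The order in which we combine **one-versus-one classifiers** is the decision graph of Platt et al. (1999). The view of ReLU layers as folds is from Montúfar et al. (2014). Our lower bound keeps many linear functions tied for the maximum, in the spirit of lower bounds for computing a maximum by comparisons (Rabin, 1972) or by ReLU networks (Safran, 2026).

### 1.2 Outline of Paper

Section 2 fixes notation, and Section 3 describes what a few narrow layers can do. The networks are built in Section 4, and the lower bounds are proved in Section 5. Section 6 combines these into the main results, whose scope is discussed in Section 7. Section 8 proves Proposition 18. Appendix A contains a geometric lemma.

## 2. Setting and Notation

Let $\sigma(t)=\max\{t,0\}$ act component-wise. We consider networks $f:\mathbb R^M\to\mathbb R^Q$ given by $x^{(0)}=x$ and

$$
x^{(\ell)}=\sigma(W_\ell x^{(\ell-1)}+b_\ell)\in\mathbb R^{d_\ell}\quad(1\le\ell\le D),\qquad f(x)=W_{D+1}x^{(D)}+b_{D+1}.
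$$

The *depth* is the number $D\ge1$ of hidden layers, and the *width* is $\max_{1\le\ell\le D}d_\ell$. The data is a finite set $\mathcal X=\bigcup_{j=1}^Q\mathcal X_j\subset\mathbb R^M$, with $Q\ge2$ and linearly independent labels $y_j\in\mathbb R^Q$. The cost is

$$
\mathcal C=\frac12\sum_{j=1}^Q\sum_{x\in\mathcal X_j}|f(x)-y_j|^2 .
$$

**Definition 1.** The data is *pairwise linearly separable* if for all $i<j$ there is an affine function $g_{ij}(x)=\langle\nu_{ij},x\rangle+\gamma_{ij}$ which is positive on $\mathcal X_i$ and negative on $\mathcal X_j$. We put $g_{ji}=-g_{ij}$.

Small perturbations preserve these inequalities. In our constructions we may therefore assume that no $g_{ij}$ vanishes at a data point, and that any $M$ or fewer of the normals $\nu_{ij}$, $i<j$, are linearly independent.

An architecture $(d_1,\dots,d_D)$ is *sufficient* if it attains $\mathcal C=0$ on every pairwise linearly separable data set with $Q$ classes in $\mathbb R^M$. Let $\mathcal D(M,Q,w)$ be the least depth of a sufficient architecture of width at most $w$, or $\infty$ if there is none. Set

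$$
w_*=\min\{w:\mathcal D(M,Q,w)<\infty\}.
$$

Sufficiency is preserved by adding zero neurons or appending identity layers. Note that $Q\le q_M$ if and only if $\binom{Q-1}2<M$.

## 3. Truncations, Shifts and Folds

A *step of width $w$* on a finite set $Z\subset\mathbb R^n$ is a map which agrees on $Z$ with $A\circ\sigma\circ B$, where $A,B$ are affine and $B$ takes values in $\mathbb R^w$. Adjacent affine maps can be merged. Hence $D$ steps of width $w$, with arbitrary affine maps between them, form a network of depth $D$ and width $w$.

Throughout, $R$ denotes a sufficiently large constant depending on the finite set at hand. An affine function $\varphi$ can be *carried* through a step by one neuron, since $\varphi=\sigma(\varphi+R)-R$ on $Z$. Its sign can be found by one neuron in each of two steps:

$$
\mathbf 1[\varphi>0]=1-\sigma\big(1-R\,\sigma(\varphi)\big)\quad\text{on }Z. \tag{1}
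$$

Carrying the $n$ coordinates alongside (1) gives the first lemma.

**Lemma 2.** *The map $z\mapsto(z,\mathbf 1[\varphi(z)>0])$ takes two steps of width $n+1$. So does the* shift *$z\mapsto z+\mathbf 1[\varphi(z)>0]\,v$, for any $v\in\mathbb R^n$.*

**Lemma 3.** *Suppose that for each $j<Q$ an affine function $h_j$ is positive on class $j$ and negative on all later classes. Then two steps of width $Q-1$ send every point to its label.*

*Proof.* Compute $u_j=\sigma(Rh_j)$, and then $t_j=\sigma(1-u_1-\dots-u_j)$. On class $c$ we have $t_j=\mathbf 1[j<c]$. Output $y_1+\sum_{j<Q}t_j(y_{j+1}-y_j)$. ∎

In particular, two hidden layers of width $Q-1$ suffice for sequentially linearly separable data.

A *clipping* is a map of $\mathbb R^n$ which, in some affine coordinate system, replaces each coordinate $\xi$ by one of

$$
\xi,\qquad 0,\qquad\max\{\xi,0\},\qquad\min\{\xi,1\}.
$$

On a finite set, and up to a translation, this is a truncation map in the sense of Chen and Ewald. It is a step of width $n$. Every affine projection is a clipping.

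**Lemma 4.** *Let $\tau$ be a clipping. On a finite subset of $\mathbb R^n\times\{0,1\}$, the map $(z,0)\mapsto(\tau z,0)$, $(z,1)\mapsto(z,1)$ is a step of width $n+1$.*

*Proof.* Carry the last coordinate $b$ and the unchanged coordinates. For the other three operations use, respectively,

$$
\sigma(\xi-R+2Rb)-Rb,\qquad \sigma(\xi+Rb)-Rb,\qquad 1-\sigma(1-\xi+Rb)+Rb.\qquad∎
$$

**Lemma 5.** *Consider pairwise linearly separable data in $\mathbb R^n$ with $q\ge2$ classes, some possibly empty, where $\binom q2\le n$.*

*(a) After two clippings, there are affine functions $\lambda_1,\dots,\lambda_q$ with $\lambda_j=1$ on class $j$ and $\lambda_j\le0$ on the other classes.*

*(b) If also $2q-1\le n$, then for any $c_1,\dots,c_q\in\mathbb R^n$, five clippings send each class $j$ to $c_j$.*

*Proof.* After perturbing and scaling, the $g_{ij}$, $i<j$, belong to an affine coordinate system and satisfy $|g_{ij}|\ge1$ on the data. Two clippings replace them by $\xi_{ij}=\mathbf 1[g_{ij}>0]$. Put $\xi_{ji}=1-\xi_{ij}$ and

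$$
\lambda_j=\sum_{i\ne j}\xi_{ji}-(q-2).
$$

This proves (a).

The gradients of $\lambda_1,\dots,\lambda_{q-1}$ are independent, since among these functions only $\lambda_j$ involves $\xi_{jq}$. Complete them to a coordinate system, take their positive parts, and set the other coordinates to zero. This third clipping sends the classes to affinely independent points $p_1,\dots,p_q$.

Choose generic points $r_1,\dots,r_q$. Since $2q-1\le n$, the $2q$ points $p_j,r_j$ are affinely independent. Hence some affine projection onto the affine hull of the $r_j$ sends each $p_j$ to $r_j$. The vectors $r_j-c_j$ are independent modulo the span of the $c_j-c_1$, because that span has codimension at least $q$. Hence a second projection sends each $r_j$ to $c_j$. ∎

The next lemma is what allows a narrow layer to handle many hyperplanes at once.

**Lemma 6.** *Let linear functionals $\varphi_1,\dots,\varphi_m$ on $\mathbb R^n$ and vectors $v_1,\dots,v_m$ satisfy*

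$$
\varphi_s(v_t)=1+\delta_{st}. \tag{2}
$$

*For $\beta\in\mathbb R^m$, define the* fold

$$
F_\beta(z)=z-\sum_{t=1}^m\sigma\big(\varphi_t(z)-\beta_t\big)\,v_t .
$$

*(a) On any finite set, $F_\beta$ is a step of width $n+1$.*

*(b) Let $\eta>0$ and $\beta'_s=\beta_s-\eta$. If $\beta_t<\varphi_t(z)<\beta_t+\eta$ and $\varphi_s(z)<\beta'_s$ for all $s\ne t$, then*

$$
F_\beta(z)=z-(\varphi_t(z)-\beta_t)v_t,\qquad F_{\beta'}F_\beta(z)=z-\eta v_t .
$$

*If $\varphi_s(z)<\beta_s'$ for all $s$, then both folds fix $z$.*

*Proof.* Let $Az=z-\sum_t\varphi_t(z)v_t$. Since $\sigma(a)=a+\sigma(-a)$,

$$
F_\beta(z)=Az+\sum_t\beta_tv_t-\sum_t\sigma\big(\beta_t-\varphi_t(z)\big)v_t .
$$

The matrix in (2) is invertible, so the $v_s$ are independent. Also $Av_s=-\sum_tv_t$ for every $s$, so $A$ kills the $m-1$ independent vectors $v_s-v_1$. Thus $Az$ can be carried by $n-m+1$ neurons. The last sum takes $m$ more, which proves (a).

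For (b), put $a=\varphi_t(z)-\beta_t\in(0,\eta)$, so that $z'=F_\beta(z)=z-av_t$. By (2), $\varphi_t(z')-\beta'_t=\eta-a>0$, and $\varphi_s(z')=\varphi_s(z)-a<\beta'_s$ for $s\ne t$. Hence $F_{\beta'}(z')=z'-(\eta-a)v_t=z-\eta v_t$. The last claim is immediate. ∎

## 4. Decision Graphs and Zero Loss Networks

A *decision graph* is a finite acyclic directed graph with one leaf for each class. Each inner node has an affine test $g$ and two successors. A point $x$ passes to the first successor if $g(x)>0$, and to the second otherwise.

The graph of Platt et al. (1999) has nodes $(i,j)$ for $1\le i\le j\le Q$, and every point starts at $(1,Q)$. For $i<j$, the rule is

$$
(i,j)\longrightarrow\begin{cases}(i,j-1),&g_{ij}(x)>0,\\ (i+1,j),&\text{otherwise.}\end{cases} \tag{3}
$$

A point of class $c$ only visits nodes with $i\le c\le j$, so it ends at the leaf $(c,c)$. *Level $r$* consists of the $r$ nodes with $j-i=Q-r$. Each of the two successor maps is injective.

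We say that $x$ is *stored at the address $a$* if its current representation is $a+\varepsilon x$. The addresses will not depend on $\varepsilon$, and each statement below holds for all sufficiently small $\varepsilon>0$. One value of $\varepsilon$ therefore serves for a whole network.

**Proposition 7.** *Consider a decision graph on $\mathbb R^n$ with $K$ inner nodes. Number the nodes so that successors have larger numbers and the leaf of class $j$ has number $K+j$. Give node $\mu$ the address $-\mu e_1$. Suppose that each data point is stored at a node from which the graph leads it to the leaf of its class. Then $4K$ steps of width $n+1$, followed by two of width $Q-1$, output the labels.*

*Proof.* Lowering the tests slightly and then perturbing them changes no path. So we may assume that they do not vanish on the data and have nonzero derivative along $e_1$. After scaling, and exchanging successors if needed, this derivative is $1$.

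Treat the inner nodes in order. When we reach node $\mu$, with test $g$, all earlier nodes are empty. On a point $x$ stored at node $\mu'$, the affine function $z\mapsto\varepsilon g((z+\mu e_1)/\varepsilon)$ equals $\varepsilon g(x)+\mu-\mu'$. This is negative if $\mu'>\mu$. So one shift moves exactly the points at $\mu$ with $g(x)>0$ to the first successor. A second shift, using $z_1+\mu+\frac12$, moves the remaining points at $\mu$ to the second successor. At the end, apply Lemma 3 with $h_j=z_1+K+j+\frac12$. ∎

We now show how to treat a whole level at once.

**Lemma 8.** *Let the data be stored at a finite set of addresses $\mathcal A\subset\mathbb R^M$. Let $a_1,\dots,a_m\in\mathcal A$ be distinct, and let $a'_1,\dots,a'_m\in\mathbb R^M$. Suppose that linear functionals $\psi_s$ satisfy*

$$
\psi_s(a_t-a'_t)=1+\delta_{st},\qquad \psi_s(a)<\psi_s(a_s)-1\quad\text{for }a\in\mathcal A\setminus\{a_s\}.
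$$

*Then two steps of width $M+1$ move the points stored at each $a_t$ to $a'_t$, and fix all other points.*

*Proof.* Choose $\rho\in(0,1)$ so small that $\beta_s=\psi_s(a_s)-\rho$ satisfies $\psi_s(a)<\beta_s-1$ for all $a\in\mathcal A\setminus\{a_s\}$. Apply Lemma 6 with $v_t=a_t-a_t'$ and $\eta=1$. ∎

Let $E=\operatorname{span}(e_1,e_2)\subset\mathbb R^M$, and let $\Gamma$ be the unit circle in $E$.

**Proposition 9.** *Let the data be stored at a finite set of addresses $\mathcal A\subset\Gamma$. Let $g_t(x)=\langle\nu_t,x\rangle+\gamma_t$ for $1\le t\le m\le M-3$. Assume that $\nu_1,\dots,\nu_m,e_3$ are independent, and that the orthogonal projections $\alpha_t$ of the $\nu_t$ onto $E$ are distinct points of $\mathcal A$. Let $\alpha_1^+,\dots,\alpha_m^+\in\Gamma$ be distinct, and let $\alpha_1^-,\dots,\alpha_m^-\in\Gamma$ be distinct.*

*Then eight steps of width $M+1$ move each $x$ stored at $\alpha_t$ to $\alpha_t^+$ if $g_t(x)>0$, and to $\alpha_t^-$ otherwise. All other points are fixed.*

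*Proof.* Write $h(z)=z_3$. The map $z\mapsto(\langle\nu_1,z\rangle,\dots,\langle\nu_m,z\rangle,h(z))$ is onto $\mathbb R^{m+1}$. Since $m+3\le M$, a generic subspace $V$ of dimension $m+1$ is complementary to its kernel and meets $E$ only in $0$. Define a basis $v_1,\dots,v_m,v$ of $V$ by

$$
\langle\nu_s,v_t\rangle=\delta_{st},\qquad h(v_t)=-1,\qquad\langle\nu_s,v\rangle=h(v)=1 .
$$

The functionals $\varphi_s=\langle\nu_s,\cdot\rangle-h$ satisfy (2), vanish on $v$, and equal $\langle\alpha_s,\cdot\rangle$ on $E$.

**The test.** Choose $\eta>0$ with $\langle\alpha,\alpha'\rangle<1-2\eta$ for all distinct $\alpha,\alpha'\in\mathcal A$. Put $\beta_t=1-\eta/2-\varepsilon\gamma_t$. For $z=\alpha_t+\varepsilon x$ we have

$$
\varphi_t(z)-\beta_t=\eta/2+\varepsilon\big(g_t(x)-h(x)\big)\in(0,\eta),
$$

while $\varphi_t<\beta_t-\eta$ on points stored elsewhere. By Lemma 6,

$$
h(F_\beta z)=\varepsilon h(x)+\varphi_t(z)-\beta_t=\eta/2+\varepsilon g_t(x).
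$$

Points at addresses other than the $\alpha_t$ are fixed and have $h<\eta/2$. Thus the fold has turned all $m$ tests into the single test $h>\eta/2$.

Shift by $v$ where $h>\eta/2$, and then apply $F_{\beta'}$, which commutes with translation by $v$. After these four steps, a point which started at $\alpha_t$ is stored at $a_t+v$ if $g_t(x)>0$, and at $a_t$ otherwise, where $a_t=\alpha_t-\eta v_t$.

**The moves.** The vectors $e_1,e_2,v$ and $a_t+v-\alpha_t^+$, $1\le t\le m$, are independent. So there are linear functionals with

$$
\psi_s|_E=\langle\alpha_s^+,\cdot\rangle,\qquad\psi_s(v)=2,\qquad\psi_s(a_t+v-\alpha_t^+)=1+\delta_{st}.
$$

Then $\psi_s(a_s+v)=3$, whereas $\psi_s(a_t+v)=1+\langle\alpha_s^+,\alpha_t^+\rangle<2$ for $t\ne s$. Moreover, $\psi_s\le1$ on $\Gamma$ and at every $a_t$. Lemma 8 moves the points at $a_t+v$ to $\alpha_t^+$.

Finally, choose new functionals with $\psi_s|_E=\langle\alpha_s^-,\cdot\rangle$ and $\psi_s(a_t-\alpha_t^-)=1+\delta_{st}$. Again $\psi_s(a_s)=3$, and $\psi_s<2$ at all other occupied addresses. Lemma 8 moves the points at $a_t$ to $\alpha_t^-$. ∎

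**Proposition 10.** *If $Q\le M$, then $\mathcal D(M,Q,M+1)\le8Q+10$. If also $Q>q_M$, then $\mathcal D(M,Q,M+1)\le15(Q-q_M)+50$.*

*Proof.* For $M\le4$, Proposition 7 applied to (3) gives depth $4\binom Q2+2\le8Q+10$.

Let $M\ge5$. Perturb the $g_{ij}$ so that any $M-3$ or fewer normals are independent together with $e_3$, and so that their projections $\alpha_{ij}$ onto $E$ are nonzero and pairwise nonparallel. Scale by positive constants so that $\alpha_{ij}\in\Gamma$. Give each inner node $(i,j)$ the address $\alpha_{ij}$, and give the leaves further distinct addresses $\alpha_{jj}\in\Gamma$.

Start with the affine map $x\mapsto\alpha_{1Q}+\varepsilon x$, and treat levels $1,\dots,Q-1$ by Proposition 9. Each level needs one application, except for levels $M-2$ and $M-1$, which need two if they occur. This takes at most $8(Q+1)$ steps.

For small $\eta>0$, the function $\langle\alpha_{ij},\cdot\rangle-1+\eta$ is positive on the points stored at $\alpha_{ij}$ and negative on all others. So Lemma 3 finishes in two steps, and the first bound follows.

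If $M\le10$, then $q_M\le5$, and the second bound follows from the first. Otherwise put $q=q_M-1\ge5$, so that $2q-1\le\binom q2<M$. Stop after treating $Q-q$ levels. The data then occupies at most $Q-q+1$ nodes, each holding at most $q$ classes.

Treat these nodes one at a time. Lemma 2 computes a bit which vanishes exactly on the points at the current node. Lemmas 4 and 5(b) then send each class $c$ at that node to the point $\alpha_{cc}$ and fix everything else. This takes seven steps per node. Including Lemma 3, the depth is at most

$$
8(Q-q)+7(Q-q+1)+2=15(Q-q_M)+24.\qquad∎
$$

With few classes, the extra neuron can be saved.

**Proposition 11.** *If $M\ge\binom Q2$, then $\mathcal D\big(M,Q,\binom Q2\big)\le3$. If $\binom{Q-1}2<M<\binom Q2$, then $\mathcal D(M,Q,M)\le7$ for $Q\ge6$, and $\mathcal D(M,Q,M)\le52$ for $Q\le5$.*

*Proof.* In the first case, apply $x\mapsto(g_{ij}(x))_{i<j}$ and then Lemma 5(a). Output $y_Q+\sum_{j<Q}\sigma(\lambda_j)(y_j-y_Q)$.

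In the second case, $Q\ge3$ and $M\ge Q-1$. Let $g=g_{12}$ and $H=\{g=0\}\cong\mathbb R^{M-1}$. Class $2$ is absent from the side $g>0$, and class $1$ is absent from the side $g<0$. Since $\binom{Q-1}2+1\le M$, there are vectors $v_\pm$ with $\langle\nu_{12},v_\pm\rangle=1$ and

$$
\langle\nu_{ij},v_+\rangle=0\quad(i,j\ne2),\qquad\langle\nu_{ij},v_-\rangle=0\quad(i,j\ne1).
$$

Project each side onto $H$ along its own vector:

$$
\pi(x)=\big(x-g(x)v_-\big)-\sigma(g(x))\,(v_+-v_-).
$$

Both the first term and $\pi(x)$ lie in $H$, so each can be carried by $M-1$ neurons. By (1), two steps of width $M$ produce $(\pi(x),b)$, where $b=\mathbf 1[g(x)>0]$. On either side, $\pi$ preserves the functions $g_{ij}$ for the classes present. Each side is therefore a pairwise separable data set in $H$ with $Q-1$ classes.

Suppose $Q\ge6$, so that $2(Q-1)\le\binom{Q-1}2+1\le M$. Use Lemma 4 to apply Lemma 5(a) to the side $b=0$, and then to the side $b=1$. This takes four steps of width $M$ and gives functions $\lambda^0_j$ and $\lambda^1_j$. A seventh step outputs

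$$
\sum_{j\ne1}\sigma(\lambda_j^0-Rb)\,y_j+\sum_{j\ne2}\sigma\big(\lambda_j^1-R(1-b)\big)\,y_j .
$$

If $Q\le5$, take one graph (3) for each side, and identify leaves of the same class. There are at most $12$ inner nodes. An affine map of $(\pi(x),b)$ stores $\pi(x)$ at the starting node of its side. Proposition 7 with $n=M-1$ gives total depth at most $2+48+2$. ∎

## 5. Walls and Lower Bounds

In this section, fix a sufficient architecture $(d_1,\dots,d_D)$, and assume $M\ge Q-1$.

A neuron is *on* at $x$ if its preactivation is positive, and *off* otherwise. A *pattern* assigns a state to every neuron. Given a pattern, replace each $\sigma$ by the identity or by zero accordingly. Every preactivation then becomes an affine function of $x$, which we call a *formal preactivation*. Its coefficients are polynomials in the network parameters, and its gradient lies in the row space of $W_1$. The inputs with a given pattern form a convex set, on which $f$ is affine.

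We normalize each formal preactivation by a positive factor so that its coefficient vector lies in the unit sphere $\mathbb S^M$. If it is identically zero, we replace it by the constant $-1$. Neither operation changes the set where it is positive. Call a sequence of networks *convergent* if all these finitely many normalized functions converge. Every sequence has a convergent subsequence, and none of the limit functions is identically zero.

Put $s_j(x)=x_j$ for $j<Q$, and $s_Q=0$. Let $T(x)$ be the set of indices attaining $\max_js_j(x)$. For a tuple $G=(g_{ij})_{i<j}$ of affine functions, define *cells* and *walls* by

$$
\mathcal P_i=\{g_{ij}>0\text{ for all }j\ne i\},\qquad
\mathcal F_{ij}=\{g_{ij}=0,\ g_{il}>0,\ g_{jl}>0\text{ for all }l\ne i,j\}.
$$

The cells are disjoint, open and convex. Near a point of $\mathcal F_{ij}$, the cells $\mathcal P_i$ and $\mathcal P_j$ coincide with $\{g_{ij}>0\}$ and $\{g_{ij}<0\}$.

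Let $G^0=(s_i-s_j)_{i<j}$. If $i,j\in T(p)$, a small displacement of $p$ makes $s_i$ and $s_j$ the only maximizers. Consequently,

$$
\text{any open set containing }p\text{ meets }\mathcal F_{ij},\text{ for all }G\text{ close enough to }G^0. \tag{4}
$$

Taking $p=0$, we obtain an open neighborhood $\Omega$ of $G^0$ in which all normals are nonzero and all walls are nonempty. The *error set* of a network $f$ for $G$ is $\bigcup_j\{x\in\mathcal P_j:f(x)\ne y_j\}$.

**Lemma 12.** *For every $G\in\Omega$ and every ball $B$, there are networks of the given architecture whose error set has arbitrarily small volume in $B$.*

*Proof.* Fix $\eta>0$. A convex subset of $B$ with inradius $r$ has volume at most $r\cdot\operatorname{area}(\partial B)$. So every convex subset of $B$ of volume at least $\eta$ contains a ball of some fixed radius. Choose finite nonempty sets $\mathcal X_j\subset\mathcal P_j$ so dense that each ball of that radius in $\mathcal P_j\cap B$ contains $M+1$ affinely independent points of $\mathcal X_j$.

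Let $f$ interpolate this data, and let $C$ be the set of inputs with a given pattern. If $C\cap\mathcal P_j\cap B$ has volume at least $\eta$, then the affine map $f|_C$ is the constant $y_j$. Hence the error set has volume at most $Q\,2^{d_1+\dots+d_D}\eta$ in $B$. ∎

**Proposition 13.** *We have $d_1\ge\min\{M,\binom Q2\}$, and the architecture has at least $M\binom Q2$ parameters.*

*Proof.* Fix $G\in\Omega$. By Lemma 12, there is a convergent sequence $f_n$ whose error volume tends to zero in every ball. We claim that each hyperplane $\{g_{ij}=0\}$ is the zero set of a limit function.

If not, there is a point of $\mathcal F_{ij}$ at which no limit function vanishes. For large $n$, the pattern of $f_n$ is then constant on a fixed ball around that point, so $f_n$ is affine there. But $f_n$ equals each of $y_i$ and $y_j$ on a subset of positive volume of this ball, which is impossible. This proves the claim.

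Choose $G$ with $\min\{M,\binom Q2\}$ independent normals. By the claim, for large $n$ the row space of $W_1$ contains that many independent vectors. This gives the bound on $d_1$.

Now assign a pattern, a neuron and a sign to each pair $i<j$. The corresponding signed, normalized formal preactivations define a semialgebraic map from parameter space to $(\mathbb S^M)^{\binom Q2}$. There are finitely many assignments. By the claim, the closures of the images of these maps cover the open set of normalized tuples from $\Omega$, which has dimension $M\binom Q2$.

Semialgebraic images and closures do not increase dimension, and a finite union has the largest dimension of its members (Bochnak et al., 1998, Section 2.8). The parameter bound follows. ∎

Call $f$ *degenerate* on an open ball $U$ if it is affine on $U$, or if there is a unit vector $v$ such that $f(x+tv)=f(x)$ whenever $x,x+tv\in U$. Call $U$ *critical* if it contains a point $p$ with $|T(p)|\ge q_M$.

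**Lemma 14.** *There is a sequence of networks $f_n$ such that, for each critical ball $U$, only finitely many $f_n$ are degenerate on $U$.*

*Proof.* We may assume that critical balls exist. List those with rational center and radius as $U_1,U_2,\dots$. Every critical ball contains one of them, so it suffices to find $f_n$ which is degenerate on none of $U_1,\dots,U_n$.

By (4), we can choose $G\in\Omega$, depending on $n$, so that each of these balls meets at least $\binom{q_M}2\ge M$ walls. We can also require that any $M$ normals of $G$ are independent. Fix one of the balls, $U$.

Let $v$ be a unit vector. Some wall $\mathcal F_{ij}$ meeting $U$ has $\langle\nu_{ij},v\rangle\ne0$. Crossing it in the direction $\pm v$, we find a ball $B\subset U\cap\mathcal P_i$ and a number $t$ such that

$$
B+tv'\subset U\cap\mathcal P_j\quad\text{for all unit vectors }v'\text{ near }v.
$$

If $f$ is invariant along such a $v'$ on $U$, then for each $x\in B$ at least one of $x$ and $x+tv'$ lies in the error set. So the error volume in $U$ is at least $\operatorname{vol}(B)$.

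By compactness of the unit sphere, there is a positive lower bound on the error volume which is valid for all directions of invariance. There is also such a bound for maps which are affine on $U$, since they equal at most one label on a set of positive volume. Apply Lemma 12, on a ball containing $U_1,\dots,U_n$, to obtain an error below all these bounds. ∎

**Proposition 15.** *If the width is at most $M+k$, where $k\ge0$, then $kD\ge Q-q_M$.*

*Proof.* Suppose instead that $Q-kD\ge q_M+1$. Take a convergent subsequence of the networks in Lemma 14. For $\ell=0,\dots,D$, we find a point $p_\ell$ and a ball $U_\ell$ around it with two properties:

- $|T(p_\ell)|\ge Q-k\ell$;
- the first $\ell$ layers of $f_n$ have one and the same pattern throughout $U_\ell$, for all large $n$.

**Induction base.** Take $p_0=0$ and any ball around it.

**The induction step $\ell\to\ell+1$.** On $U_\ell$, the preactivations of layer $\ell+1$ equal fixed formal preactivations. Let $\varphi_1,\dots,\varphi_{d_{\ell+1}}$ be their normalized limits, and put $I=\{i:\varphi_i(p_\ell)=0\}$. The functions indexed by $I$ are nonconstant. We claim that their gradients span a space of dimension at most $k$.

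Otherwise, $k+1$ of them have independent gradients, and so are simultaneously negative somewhere. By Lemma 19 in the appendix, they are simultaneously negative at a point $p'\in U_\ell$ with

$$
|T(p')|\ge Q-k\ell-(k+1)\ge Q-kD-1\ge q_M .
$$

For large $n$, these $k+1$ neurons are off on a fixed ball $U\subset U_\ell$ around $p'$. On $U$, the network then depends on $x$ only through the remaining preactivations of layer $\ell+1$. These are at most $M-1$ affine functions, so they are all invariant along some nonzero vector. Thus $f_n$ is degenerate on the critical ball $U$ for all large $n$. This contradiction proves the claim.

Choose $u$ with $\varphi_i(p_\ell+u)\ne0$ for all $i\in I$. Lemma 19 gives a point $p_{\ell+1}\in U_\ell$, close to $p_\ell$, at which no $\varphi_i$ vanishes and for which $|T(p_{\ell+1})|\ge|T(p_\ell)|-k$. A small ball around it serves as $U_{\ell+1}$.

**Conclusion of proof.** The ball $U_D$ is critical, and $f_n$ is affine on it for all large $n$. This contradicts Lemma 14. ∎

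## 6. Minimal Width and Depth

**Theorem 16.** *Let $M\ge1$ and $Q\ge2$.*

*(a) The minimal width is*

$$
w_*=\begin{cases}\binom Q2,& M\ge\binom Q2,\\[2pt] M,&\binom{Q-1}2<M<\binom Q2,\\[2pt] \max\{M+1,\,Q-1\},& M\le\binom{Q-1}2.\end{cases}
$$

*(b) If $Q\le q_M$, then $\mathcal D(M,Q,w_*)\le52$. The bound improves to $7$ if $Q\ge6$.*

*(c) If $q_M<Q\le M$, then $w_*=M+1$ and*

$$
Q-q_M\le\mathcal D(M,Q,w_*)\le\min\{8Q+10,\ 15(Q-q_M)+50\}.
$$

*Proof.* The first two cases of (a) are those with $Q\le q_M$, and in both we have $M\ge Q-1$. Proposition 13 gives the lower bound on the width. Proposition 11 gives the upper bound and part (b).

In the third case, Proposition 7 applied to (3) gives the upper bound. The outputs of a network lie in an affine subspace of dimension at most $d_D$, and the labels are affinely independent. So $d_D\ge Q-1$, which settles the case $M<Q-1$. If $M\ge Q-1$, Proposition 15 with $k=0$ excludes width $M$, since $Q>q_M$.

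Part (c) follows from Proposition 10 and from Proposition 15 with $k=1$. ∎

This tells us when the architecture of Chen and Ewald can be kept unchanged.

**Corollary 17.** *Let $7\le Q\le M$. The architecture with $Q$ hidden layers of width $M$ attains zero loss on all pairwise linearly separable data if and only if $M>\binom{Q-1}2$. When it fails, every other fixed number of layers of width $M$ fails as well.*

Above the minimal width, depth and width can be traded as follows.

**Proposition 18.** *There is an absolute constant $C$ such that, for $2\le Q\le M$ and $1\le k\le M$,*

$$
\max\Big\{\frac{Q-q_M}k,\ \frac{Q^2}{48M}\Big\}\le\mathcal D(M,Q,M+k)\le C\Big(\frac Qk+\frac{Q^2}M+\log 2k\Big).
$$

*If $Q\ge\sqrt{M\log M}$, then $\mathcal D(M,Q,M+k)$ lies within absolute constant factors of $Q/k+Q^2/M$.*

The proof is given in Section 8.

## 7. Additional Remarks

The architectures above depend only on $M$ and $Q$. The weights depend on the separating hyperplanes and, through $R$ and $\varepsilon$, on the extent of the sample and its distance from those hyperplanes. They may be large, and we make no claim about finding them by gradient descent. The minima are not isolated, since $R$ and $\varepsilon$ can be varied.

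Chen and Ewald assume throughout that the class means are linearly independent. Our constructions do not need this. For $Q\le M$, our lower bounds remain valid under that assumption, because the samples in Lemma 12 can be perturbed to satisfy it.

We have not determined the best constants in Theorem 16(b) and (c), the optimal depth for $Q>M$, or whether the logarithm in Proposition 18 is needed for smaller $Q$.

## 8. Proof of Proposition 18

**Lower bounds.** The first is Proposition 15. A network of depth $D$ and width at most $2M$ has at most $(D+1)\,2M(2M+1)\le12DM^2$ parameters. By Proposition 13, this number is at least $M\binom Q2\ge MQ^2/4$, which gives the second bound.

For the upper bound, Proposition 10 covers $k<6$. Otherwise, let $\kappa$ be the largest power of two with $\kappa\le\min\{Q,k/6\}$. We run a tournament among the classes, in which $i$ beats $j$ if $g_{ij}(x)>0$. The true class of $x$ wins every match it plays. The network keeps $x$ together with at most $6\kappa$ scalar registers.

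**One round.** A round consists of at most $\kappa$ matches. Each is played between the current winners $i\in I$ and $j\in J$ of two sets of classes. These sets are fixed in advance and are all disjoint. Four registers per match hold $i,i^2,j,j^2$, and a fifth is an accumulator, initially zero. For each pair $t=(i',j')\in I\times J$, the quantity

$$
\Delta_t=(i-i')^2+(j-j')^2
$$

is affine in the registers. It vanishes for $t=(i,j)$ and is at least $1$ otherwise.

Let $K$ be the total number of these pairs in the round, and split them into $\lceil K/M\rceil$ batches of size at most $M$. Within a batch, the functions $\xi_t=g_t(x)+R$ take values in $(0,2R)$ on the data and extend to an affine coordinate system. We carry the remaining coordinates and the registers.

In one step, replace each $\xi_t$ by

$$
\xi_t'=\min\{\xi_t,2R\Delta_t\}=2R\Delta_t-\sigma(2R\Delta_t-\xi_t).
$$

A sixth register per match carries $\sum_t\xi_t$, where the sum is over the pairs of that match in the batch. We thus obtain $V=\sum_t(\xi_t-\xi_t')$. This equals $g_{ij}(x)+R$ if $(i,j)$ is in the batch, and $0$ otherwise. Add $V$ to the accumulator. A second step, in which the sixth register carries $V$, restores

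$$
\xi_t=\max\{\xi'_t,\,V-2R\Delta_t\}=V-2R\Delta_t+\sigma(\xi_t'-V+2R\Delta_t).
$$

Each step uses one neuron per coordinate and one per register.

After all batches, the accumulator holds $g_{ij}(x)+R$. By (1), two steps turn it into $b=\mathbf 1[g_{ij}(x)>0]$. One more step gives the winner as $\sigma(i-Q^2(1-b))+\sigma(j-Q^2b)$, and its square in the same way. The round takes $2\lceil K/M\rceil+3\le2K/M+5$ steps of width $M+6\kappa\le M+k$.

**The schedule.** Divide the classes into $\kappa$ nonempty groups of size at most $n=\lceil Q/\kappa\rceil\le2Q/\kappa$. In each of the first $n-1$ rounds, the current winner of each group plays the next member of that group, if there is one. Here $K\le Q\le M$, so each round takes five steps.

Then merge the groups in pairs, in $\log_2\kappa$ rounds. In the $r$-th of these,

$$
K\le\frac{\kappa}{2^r}\,(2^{r-1}n)^2\le\frac{2^rQ^2}{\kappa},
$$

and these bounds sum to at most $2Q^2$. One register now holds the class index, so Lemma 3 applies. The total depth is at most

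$$
5Q/\kappa+5\log_2\kappa+4Q^2/M+2 .
$$

Since $Q/\kappa\le\max\{2,12Q/k\}$, the upper bound follows.

**Conclusion of proof.** Let $Q\ge\sqrt{M\log M}$. Then $\log2k\le2\log M\le2Q^2/M$. Also $q_M<\sqrt{2M}+2$, so $Q-q_M\ge Q/2$ once $M$ exceeds an absolute constant. The finitely many remaining triples $(M,Q,k)$ affect only the constants. ∎

## Appendix A. Geometry

We use the functions $s_j$ and the sets $T(p)$ of Section 5.

**Lemma 19.** *Let $\varphi_1,\dots,\varphi_r$ be affine functions which vanish at $p$, and whose gradients span a space of dimension $m$. For every $u\in\mathbb R^M$, there are points $p'$ arbitrarily close to $p$ such that $|T(p')|\ge|T(p)|-m$ and each $\varphi_i(p')$ has the sign of $\varphi_i(p+u)$.*

*Proof.* Write $T=T(p)$. For $j\in T$, choose $u_j$ with $s_l(u_j)-s_j(u_j)=1$ for all $l\ne j$. Put

$$
c_j=\max_{l\in T}s_l(u)-s_j(u)\ge0,\qquad u_0=u-\sum_{j\in T}c_ju_j .
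$$

Then $s_l(u_0)$ is the same for all $l\in T$, and $u$ is a nonnegative combination of $u_0$ and the $u_j$.

The linear map $\Phi(v)=(\varphi_i(p+v))_{i\le r}$ has rank $m$. By Carathéodory's theorem for cones, $\Phi(u)=\Phi(u')$ for some nonnegative combination $u'$ of at most $m$ of these vectors. Every $j\in T$ for which $u_j$ is not used attains $\max_{l\in T}s_l(u')$. So $p'=p+tu'$ has the required properties for all small $t>0$. ∎
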